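\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bfa}{{\boldsymbol a}}
\newcommand{\bff}{{\boldsymbol f}}
\newcommand{\bfs}{{\boldsymbol s}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Cat}{\mathrm{Cat}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On Intersections of Balls and Maximal Anticodes of Large Diameter
under the Fixed-Length Levenshtein Metric}
\author{Claude}
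\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balls and anticodes in the \emph{Fixed Length Levenshtein} (FLL) metric have been studied
mostly through their sizes. In this work we ask how many members of a family of balls of
radius $t$ in $\Z_q^n$ must be kept, in the worst case, to preserve its intersection. In the
Hamming metric the answer is $2^{t+1}$. For fixed $q$ and $t\to\infty$, we prove that in the
FLL metric it is $(n/t)^{(1+o(1))t}$ when $8t\log t\le n\le t^{2+o(1)}$, and that it lies
between $t^{(1-o(1))t}$ and $t^{(2+o(1))t}$ for all $n\ge t^2$. The lower bounds come from an
explicit binary construction. In the first range, almost every maximal anticode of diameter
$t$ is as large as the largest one, up to a factor $1+o(1)$ in the exponent, and that many
codewords are needed to determine it.
\end{abstract}

\section{Introduction}

Data stored in DNA is read many times, and the reads may contain deletions and
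insertions~\cite{HMG19}. If two words have the same length, their \emph{Fixed Length
Levenshtein} (FLL) \emph{distance} is the least $t$ such that $t$ deletions and $t$ insertions
turn one into the other. When every read is within distance $t$ of the stored word, the
candidates for this word form an intersection of balls of radius $t$, as in Levenshtein's
reconstruction problem~\cite{L01}. A maximal anticode of diameter $t$ is also such an
intersection, namely that of the balls centered at its codewords.

Bar-Lev, Etzion, and Yaakobi~\cite{BEY23} found the minimum, maximum, and average size of an
FLL ball of radius one. They also proved that a maximal binary anticode of diameter one and
length $n>2$ has between $4$ and $n+1$ codewords. Their analysis of anticodes rests on lemmas
in which two or three codewords severely restrict all the others. Yu, Ge, and
Schwartz~\cite{YGS27} recently characterized the largest size of an anticode of any fixed
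diameter for large $n$, by reducing to the mixed balls used in~\cite{CKK12}. It is natural to
ask how far the principle that a few codewords control an anticode extends when the diameter
grows.

We measure this by $h_q(n,t)$, the least $h$ such that every family of FLL balls of radius $t$
in $\Z_q^n$ has a subfamily of at most $h$ balls with the same intersection. Every maximal
anticode of diameter $t$ is determined by $h_q(n,t)$ of its codewords. For Hamming balls, Alon,
Jin, and Sudakov~\cite{AJS24} proved that the corresponding number is $2^{t+1}$ for all $n>t$.
We show that the FLL metric has two regimes. Let $q$ be fixed and $t\to\infty$. If
$8t\log t\le n\le t^{2+o(1)}$, then
\[
h_q(n,t)=(n/t)^{(1+o(1))t},
\]
which is also the size of the largest anticode, to the same precision. In this range the
principle fails as badly as it can, and it fails for almost all maximal anticodes. For longer
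words $h_q(n,t)$ is bounded in terms of $q$ and $t$ alone, and
\[
t^{(1-o(1))t}\le h_q(n,t)\le t^{(2+o(1))t}\qquad\text{for all } n\ge t^2 .
\]
We do not determine the constant in the exponent in this second regime.

The paper is organized as follows. Section~\ref{sec:def} gives the definitions and the known
results that we use. The construction is described in Section~\ref{sec:lower}, and the
resulting lower bound is Theorem~\ref{th:lower}. Section~\ref{sec:upper} contains two upper
bounds, Theorem~\ref{th:short} for short words and Theorem~\ref{th:long} for all lengths. The
bounds are combined in Corollary~\ref{cor:main}. Maximal anticodes are considered in
Section~\ref{sec:anticodes}.

\section{Definitions and Previous Results}\label{sec:def}

Throughout, $q\ge2$, $\Z_q=\{0,\ldots,q-1\}$, $[n]=\{1,\ldots,n\}$, and logarithms are binary.
The letters $c$ and $C$ denote positive absolute constants, which may change between
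occurrences. A \emph{factor} of a word is a block of consecutive symbols, and $\wt(\bfx)$ is
the number of ones in a binary word $\bfx$.

An \emph{alignment} of two words is an order-preserving matching between equal symbols, and
its \emph{cost} is the number of unmatched symbols in the two words together. The least cost is
the \emph{Levenshtein distance} $d_L(\bfx,\bfy)$, and an alignment attaining it is
\emph{optimal}. The positions of two matched symbols differ by at most the cost. For
$\bfx,\bfy\in\Z_q^n$ the FLL distance is $d_\ell(\bfx,\bfy)=d_L(\bfx,\bfy)/2$, which is $n$
minus the length of a longest common subsequence. The \emph{FLL $t$-ball} centered at $\bfx$ is
$\cL_t(\bfx)=\{\bfy\in\Z_q^n: d_\ell(\bfx,\bfy)\le t\}$. The usual recursion for longest common
subsequences gives two facts. Removing a common prefix or suffix does not change $d_L$. If two
words start with different symbols, then deleting a suitable one of these two symbols decreases
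$d_L$ by one.

A \emph{script} on a word $\bfw$ is a list of \emph{edits}, ordered from left to right. An edit
at \emph{position} $p$ either inserts a symbol before $w_p$ or deletes $w_p$. A script that
produces $\bfy$ is \emph{optimal} if it has $d_L(\bfw,\bfy)$ edits.

\begin{definition}
The \emph{strong Helly number} $h_q(n,t)$ is the least $h$ such that every family of FLL
$t$-balls in $\Z_q^n$ has a subfamily of at most $h$ balls with the same intersection. A
\emph{$t$-system} of size $m$ is a list of pairs $(\bfx_i,\bfy_i)$, $i\in[m]$, of words in
$\Z_q^n$ such that $d_\ell(\bfx_i,\bfy_j)>t$ if and only if $i=j$.
\end{definition}

Such systems are metric analogues of the set pairs of Bollob\'as~\cite{B65}. The following
observation appears in~\cite{AJS24} for the Hamming metric.

\begin{lemma}\label{lem:system}
The largest size of a $t$-system in $\Z_q^n$ is $h_q(n,t)$.
\end{lemma}
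\begin{proof}
No ball can be removed from the family $\cL_t(\bfy_1),\ldots,\cL_t(\bfy_m)$ without changing
the intersection if and only if, for each $i$, some word $\bfx_i$ lies in all the balls except
the $i$-th one.
\end{proof}

\begin{definition}
A nonempty set $\cF\subseteq\Z_q^n$ is \emph{$D$-antipodal} if every $\bfx\in\cF$ is at FLL
distance exactly $D$ from one word $\overline{\bfx}\in\cF$, and at distance less than $D$ from
all the other words of $\cF$.
\end{definition}

If $\cF$ is $(t+1)$-antipodal, then the pairs $(\bfx,\overline{\bfx})$ form a $t$-system, and
hence $h_q(n,t)\ge|\cF|$.

\begin{example}
The set $\{0,1\}^{t+1}$ is the $(t+1)$-antipodal set behind the bound $2^{t+1}$ in the Hamming
metric. In the FLL metric, the $(t+2)!$ orderings of $t+2$ distinct symbols form a
$(t+1)$-antipodal set, since two orderings have a common subsequence of length two unless one
is the reverse of the other. This set needs an alphabet that grows with $t$.
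\end{example}

An \emph{anticode of diameter $t$} is a subset of $\Z_q^n$ in which all FLL distances are at
most $t$. It is \emph{maximal} if no larger anticode of diameter $t$ contains it. A subset of a
maximal anticode \emph{determines} it if no other maximal anticode of diameter $t$ contains
this subset.

We will need the spread lemma of Alweiss, Lovett, Wu, and Zhang~\cite{ALWZ21}, in the
sharpened form of~\cite{FKNP21,Rao20}; see also~\cite{MNSZ22}.

\begin{lemma}\label{lem:spread}
There is an absolute constant $C_0$ with the following property. Consider a nonempty list of
subsets of a finite set, each of size at most $s$, and let $K\ge C_0\log(2s)$. If every set $T$
is contained in at most a fraction $K^{-|T|}$ of the members of the list, then a uniformly
random subset contains a member of the list with probability larger than $1/2$.
\end{lemma}

\section{The Lower Bound}\label{sec:lower}

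In this section we construct large binary antipodal sets. We start with words whose length is
quadratic in the distance, and then concatenate such words.

\subsection{Words of Quadratic Length}

The \emph{height} of a one in a binary word is the number of zeros before it. A binary word is
determined by its length and the heights of its ones. Let $\bfx,\bfy\in\Z_2^n$, and consider an
order-preserving matching of $j\ge0$ ones of $\bfx$ with $j$ ones of $\bfy$. The \emph{offset}
$\delta_u$ of the $u$-th matched pair is the height in $\bfx$ minus the height in $\bfy$. Put
$\delta_0=0$ and $\delta_{j+1}=\wt(\bfy)-\wt(\bfx)$. The \emph{descent} of the matching is
$\Delta=\sum_{u=0}^{j}\max\{\delta_u-\delta_{u+1},0\}$, and its \emph{gain} is $j-\Delta$.

\begin{lemma}\label{lem:gain}
If $\bfx,\bfy\in\Z_2^n$, then $d_\ell(\bfx,\bfy)$ equals $\wt(\bfy)$ minus the largest gain of
a matching.
\end{lemma}
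\begin{proof}
The matched ones cut each word into $j+1$ parts, numbered from $0$. In part $u$, the word
$\bfx$ has $\delta_{u+1}-\delta_u$ more zeros than $\bfy$. Thus all the zeros of $\bfy$ in this
part can be matched, except for exactly $\max\{\delta_u-\delta_{u+1},0\}$ of them. The longest
common subsequence that uses exactly these ones has length $n-\wt(\bfy)+j-\Delta$.
\end{proof}

\begin{lemma}\label{lem:base}
For every sufficiently large $D$ there is a binary $D$-antipodal set of length $4D^2$ and size
at least $(cD/\log^2D)^D$.
\end{lemma}
\begin{proof}
Let
\[
b=\lceil\log D\rceil,\quad R=\left\lfloor \frac{D}{b^2}\right\rfloor,\quad
g=\left\lfloor\frac{D-bR}{b+1}\right\rfloor,\quad k=bg,\quad L=D-k-g,
\]
so that $bR\le L\le bR+b$. Divide the \emph{sites} $1,\ldots,k+g$ into $g$ consecutive groups
of size $b+1$. In each group the sites receive the \emph{types} $0,1,\ldots,b$, in this order.
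Let $\bfa$ assign a number $a_s\in\{0,\ldots,R-1\}$ to each of the $k$ sites of positive type.
The words $\bfx_\bfa$ and $\bfy_\bfa$ have length $4D^2$, and their ones are at the following
heights.
\[
\begin{array}{l|l|l}
 & \bfx_\bfa & \bfy_\bfa\\ \hline
\text{site $s$ of type } 0 & 4Ds \text{ and } 4Ds+L & 4Ds\\
\text{site $s$ of type } \beta\ge1 & 4Ds+ba_s & 4Ds+ba_s+\beta\\
\text{padding} & \text{none} & L+g \text{ ones at height } 0
\end{array}
\]
The heights at site $s$ lie in $[4Ds,4Ds+L]$, and hence they are at most $4D^2-3D$. The
weights are $\wt(\bfx_\bfa)=k+2g$ and $\wt(\bfy_\bfa)=k+2g+L=D+g\le 2D$, so the words exist.
Keep only the vectors $\bfa$ whose sum is the most frequent one. There are at least $R^k/(kR)$
of them. Let $\cF$ consist of the corresponding words $\bfx_\bfa$ and $\bfy_\bfa$.

We first show that $d_\ell(\bfx_\bfa,\bfy_\bfa)=D$. By Lemma~\ref{lem:gain}, we have to show
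that the largest gain is $g$. Matching all the sites of type $0$ with offset $0$ gives gain
$g$. Suppose that a matching uses the padding, or matches ones from different sites. Then some
offset has absolute value at least $3D$. The offsets start at $0$ and end at $L\le D$, so the
descent is at least $2D$ and the gain is not positive. In any other matching, the offset at a
site of type $0$ is $0$ or $L$, and the offset at a site of type $\beta\ge1$ is $-\beta$. The
offsets therefore decrease strictly inside each group. A group with $j'$ matched pairs
contributes at least $j'-1$ to the descent, so the gain is at most $g$.

Now let $\bfa\ne\bfa'$. Since the sums are equal, $a_s>a'_s$ for some site $s$, of type
$\beta$ say. The offset between the ones of $\bfx_\bfa$ and $\bfy_{\bfa'}$ at this site is
$b(a_s-a'_s)-\beta\in[0,L]$. Match these two ones. Match the earlier sites of type $0$ with
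offset $0$, and the later ones with offset $L$. There is no descent and the gain is $g+1$.
Hence $d_\ell(\bfx_\bfa,\bfy_{\bfa'})<D$.

Deleting the $k$ ones at the sites of positive type turns $\bfx_\bfa$ and $\bfx_{\bfa'}$ into
the same word. Thus their distance is at most $k<D$, and the same holds for $\bfy_\bfa$ and
$\bfy_{\bfa'}$. It follows that $\cF$ is $D$-antipodal.

Finally, $D-k=g+L\le 2D/b+b$, and therefore $R^{D-k}\le 4^DD^b$. Since $kR\le D^2$ and
$R\ge cD/\log^2D$, the bound on $|\cF|$ follows.
\end{proof}

\subsection{Shorter Words}

\begin{lemma}\label{lem:product}
If there are binary $D_i$-antipodal sets $\cF_i$ of length $n_i$ for $i=1,2$, then there is a
binary $(D_1+D_2)$-antipodal set of length $n_1+n_2+2(D_1+D_2)$ and size $|\cF_1||\cF_2|$.
\end{lemma}
\begin{proof}
Let $D=D_1+D_2$ and $\bfs=0^D1^D$, and take all the words $\bfu\bfs\bfv$ with $\bfu\in\cF_1$
and $\bfv\in\cF_2$. It suffices to prove that
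\[
d_\ell(\bfu\bfs\bfv,\bfu'\bfs\bfv')=d_\ell(\bfu,\bfu')+d_\ell(\bfv,\bfv').
\]
The left side is at most the right side, which is at most $D$. An optimal alignment therefore
leaves at most $D$ symbols of each word unmatched, and matched positions differ by at most $D$.
Cut both words in the middle of $\bfs$. A matched pair that crosses the cut would consist of
one of the $D$ symbols before the cut and one of the $D$ symbols after it. This is impossible,
since the former are zeros and the latter are ones. Hence the alignment splits into an
alignment of $\bfu0^D$ with $\bfu'0^D$ and an alignment of $1^D\bfv$ with $1^D\bfv'$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $t\ge2$, $n\ge8t\log t$, and $\mu=\min\{t,n/t\}$. Then $\Z_2^n$ contains a
$(t+1)$-antipodal set of size at least $(c\mu/\log^2\mu)^t$. In particular, for every $q\ge2$,
\[
h_q(n,t)\ge\left(\frac{c\mu}{\log^2\mu}\right)^t .
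\]
\end{theorem}
\begin{proof}
If $\mu$ is below a constant, take the two words $0^n$ and $1^{t+1}0^{n-t-1}$ and choose $c$
small. Assume that $\mu$ is large. Let $M$ be the least power of two with $(t+1)/M\le\mu/32$.
Then $(t+1)/M>\mu/64$ and $M\le t$. Write $t+1=D_1+\cdots+D_M$ with parts that differ by at
most one, so that $\mu/128\le D_i\le\mu/16$.

Take the sets of Lemma~\ref{lem:base} for $D_1,\ldots,D_M$. Their total length is
$4\sum_iD_i^2\le(t+1)\mu/4\le n/2$. Combine them in pairs by Lemma~\ref{lem:product}, in
$\log M$ rounds. Each round adds $2(t+1)\le4t$ symbols to the total length, so all the rounds
add at most $4t\log t\le n/2$ symbols. Append zeros to reach length $n$. The resulting set is
$(t+1)$-antipodal, and its size is at least
$\prod_i(cD_i/\log^2D_i)^{D_i}\ge(c\mu/(128\log^2\mu))^{t+1}$.
\end{proof}

\section{The Upper Bounds}\label{sec:upper}

In this section we append to every word a new symbol $\#$. This changes no distance, and all
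the edits of an optimal script now have positions in $[n+1]$. We write $r=4t$.

\subsection{A Bound for Short Words}

Two words at FLL distance $t$ differ by $2t$ edits, so a direct count charges $2t$ positions
to a word. We show that for one of the two words $t$ positions suffice. For this purpose we
run the greedy alignment procedure, familiar from~\cite{U85}, on four rows at once.

Write $\bfz,\bfx,\bfy,\bfz$ in four rows, each with a pointer at its first symbol. We follow
the three Levenshtein distances between the unread suffixes of adjacent rows. A \emph{scan}
repeats the following until all four pointers reach $\#$.
\begin{itemize}
\item If the four current symbols are equal, a \emph{regular step} advances all the pointers.
The three distances do not change.
\item Otherwise, split the rows into maximal groups of adjacent rows with equal current
symbols. At each border between two groups, select a side on which deleting the current symbol
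decreases the distance across this border. The selected symbol is never $\#$. Some group is
selected at all its borders: take the first group selected at its lower border, or the last
group if there is none. A \emph{special step} advances the pointers of such a group. It
decreases the distances across the borders of the group by one and changes no other distance.
\end{itemize}
The number of special steps is at most the sum of the three initial distances. The
\emph{position} of a step is the pointer of the second row. The steps that advance exactly one
of the two middle rows form an optimal script from $\bfx$ to $\bfy$.

An \emph{event} is a maximal sequence of consecutive special steps, and its position is that of
its first step. It is \emph{$\bfy$-free} if at its first step the rows $1,2,4$ show the same
symbol, and \emph{$\bfx$-free} if the rows $1,3,4$ do. The \emph{record} of the scan lists, for
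each special step, the group that is advanced, whether the step opens an event, whether this
event is $\bfy$-free, and the symbol inserted into $\bfx$, if there is one. The record contains
no positions.

\begin{lemma}\label{lem:scan}
Consider a scan in which $d_L(\bfx,\bfy)\le2t$ and $d_L(\bfz,\bfx),d_L(\bfy,\bfz)\le r$.
\begin{enumerate}
\item There are at most $3r$ special steps, and at most $C^tq^{2t}$ possible records.
\item The numbers of $\bfx$-free events and of $\bfy$-free events add up to at most $2t$.
\item Consider an event that is not $\bfy$-free. Let $p_0$ be the pointer of the second row
after the previous event, or $p_0=1$ if there is none. The position of the event is the least
$p\ge p_0$ for which
\begin{equation}\label{eq:forced}
z_{p+\alpha}=x_p=z_{p+\beta}
\end{equation}
fails, where $\alpha,\beta\in[-3r,3r]$ are determined by the record.
\end{enumerate}
\end{lemma}
\begin{proof}
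There are at most $2t+2r\le3r$ special steps. Each has a bounded number of descriptions, apart
from at most $2t$ inserted symbols. This proves the first part.

No event is both $\bfx$-free and $\bfy$-free. At the start of an event of either kind the two
middle rows show different symbols, and at its end they show the same symbol. The first step
that advances one of these rows does not advance the other, and so it decreases the distance
between them. This happens at most $2t$ times.

For the last part, let $\alpha$ and $\beta$ be the pointers of the first and the fourth row
minus the pointer of the second row. They change only in special steps, by at most one and as
the record specifies. Equation~\eqref{eq:forced} holds at every regular step, and it fails at
the start of an event that is not $\bfy$-free.
\end{proof}

\begin{lemma}\label{lem:half}
Consider a $t$-system of size $m\ge3$. After possibly exchanging $\bfx_i$ with $\bfy_i$ for all
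$i$, there are words $\bfw,\bfz$ and a set $J\subseteq[m]$ with $|J|\ge(m-2)/2$ such that the
following holds for every $j\in J$. We have $d_L(\bfw,\bfy_j)\le2t$, the distances
$d_L(\bfw,\bfz)$, $d_L(\bfw,\bfx_j)$, $d_L(\bfy_j,\bfz)$ are at most $r$, and some scan of the
rows $\bfz,\bfw,\bfy_j,\bfz$ has at most $t$ events that are $\bfy_j$-free.
\end{lemma}
\begin{proof}
Any two of the words $\bfx_i$ are within FLL distance $t$ of a common word $\bfy_l$, and vice
versa. Hence, with $\bfz=\bfy_m$, all the required distances will be at most $4t$. For distinct
$i,j\in[m-1]$, fix a scan of $\bfz,\bfx_i,\bfy_j,\bfz$. By Lemma~\ref{lem:scan}, it has at most
$t$ events that are $\bfy_j$-free or at most $t$ events that are $\bfx_i$-free. Reversing the
order of the rows gives a valid scan and exchanges the two notions. We may therefore assume
that the first alternative holds for at least half of the pairs $(i,j)$. Some $i$ occurs in at
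least $(m-2)/2$ of these pairs, and we take $\bfw=\bfx_i$.
\end{proof}

\begin{theorem}\label{th:short}
If $1\le t\le n$, then $h_q(n,t)\le(Cq^2n/t)^t$. The same bound holds for the size of every
anticode of diameter $t$ in $\Z_q^n$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:half} to a largest $t$-system. By the last part of Lemma~\ref{lem:scan},
the words $\bfw,\bfz$, the record, and the positions of the $\bfy_j$-free events determine the
positions of all the events, one after the other. Hence they determine $\bfy_j$. Different
events have different positions and the words $\bfy_j$ are distinct, so
\[
|J|\le C^tq^{2t}\sum_{k=0}^t\binom{n+1}{k}\le C^tq^{2t}\left(\frac{e(n+1)}{t}\right)^t .
\]
For an anticode $\cA$, fix $\bfz\in\cA$ and scan every unordered pair of codewords. Each pair
can be ordered as $(\bfw,\bfy)$ so that there are at most $t$ events that are $\bfy$-free. Some
$\bfw$ is the first word in at least $(|\cA|-1)/2$ pairs, and the same count applies.
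\end{proof}

\subsection{A Bound for All Lengths}

We keep the words $\bfw,\bfz$, the set $J$, and the scans of Lemma~\ref{lem:half}. The plan is
to pay only for the position of a free event inside a cell of length $O(t^2)$. We use two
known phenomena: a cheap alignment can be shifted only along periodic factors, and whole
periods can be added or removed inside such factors. Both are used in algorithms for bounded
edit distance~\cite{CKW23,DGHKS23}, and the second also in~\cite{YGS27}.

A word $\bfu$ has \emph{period} $p\ge1$ if $u_i=u_{i+p}$ whenever both symbols exist. Call it
\emph{plain} if it has a period at most $3r$. Cut $\bfw$ into \emph{segments} by repeatedly
removing the longest plain prefix. A segment together with the next symbol is not plain, and
hence a plain factor of $\bfw$ contains the first position of at most one segment.

The \emph{root} $\pi$ of a segment is its prefix whose length is the least period. It is not a
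power of a shorter word, and therefore $\pi$ occurs in $\pi\pi\pi\cdots$ only at the aligned
positions. Let $\Lambda=3r(r+1)$. Cut each segment from the left into \emph{cells} equal to
$\pi^a$, where $a$ is the least integer with $a|\pi|\ge\Lambda$. The last cell of the segment
may be shorter, and the others are called \emph{full}. Note that $a\ge r+1$ and that every cell
is shorter than $2\Lambda$.

Suppose that $\bfx$ and $\bfy$ are produced from $\bfw$ by scripts, and fix an optimal
alignment of $\bfx$ with $\bfy$. A position $p$ is an \emph{anchor} if $w_p$ survives in both
words and its two copies are matched to each other. The position $n+1$ is an anchor, and we
regard $0$ as an anchor too. A \emph{gap} is an interval $[p+1,p']$, where $p<p'$ are
consecutive anchors.

\begin{lemma}\label{lem:gap}
Suppose that each script has at most $r$ edits and that $d_L(\bfx,\bfy)\le r$. If the two
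scripts together have $e\ge1$ edits in a gap, then this gap meets at most $7e$ segments.
\end{lemma}
\begin{proof}
Let the gap be $[p+1,p']$. The factors of $\bfx$ and $\bfy$ between the two anchors are at
distance at most $e$, so at most $e$ of their symbols are unmatched. Call $s\in[p+1,p'-1]$
\emph{good} if $w_s$ survives in $\bfy$ and is matched to a surviving symbol $w_{\varphi(s)}$
of $\bfx$. In this case $0<|\varphi(s)-s|\le3r$.

If $s$ is not good, then $w_s$ is deleted from $\bfy$, unmatched in $\bfy$, or matched to an
inserted symbol of $\bfx$. If $s$ and $s+1$ are good and $\varphi(s+1)>\varphi(s)+1$, then
$w_{\varphi(s)+1}$ is deleted from $\bfx$, unmatched in $\bfx$, or matched to an inserted
symbol of $\bfy$. Each edit and each unmatched symbol accounts for at most one such case, so
there are at most $2e$ cases. Hence $[p+1,p'-1]$ splits into at most $4e+1$ intervals, each of
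which is a single position or consists of good positions with a constant value of
$\varphi(s)-s$. The corresponding factors of $\bfw$ are plain, so they contain the first
positions of at most $4e+1$ segments. The gap thus meets at most $4e+3\le7e$ segments.
\end{proof}

Fix optimal scripts from $\bfw$ to $\bfz$ and to each $\bfx_j$. For $\bfy_j$ we use the script
given by its scan. For $j\in J$ define the following.
\begin{itemize}
\item $E_j$ is the multiset of the positions of the edits of $\bfz$, of the edits of $\bfx_j$,
and of the special steps in the scan of $\bfy_j$. Thus $|E_j|\le5r$.
\item $U_j$ is the union of all the intervals $I$ of consecutive segments that contain at least
$|I|/14$ elements of $E_j$. A minimal cover of $U_j$ by such intervals covers each segment at
most twice, so $U_j$ has at most $28|E_j|$ segments. It includes every segment that meets
$E_j$.
\item $V_j$ consists of the first and the last cell of every segment of $U_j$, the cells that
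meet $E_j$, and the neighbors of the latter cells within their segments. Thus $|V_j|\le Ct$.
\end{itemize}
The \emph{rank} of an element of an ordered set is its place in the order. The
\emph{signature} of $j$ consists of:
\begin{enumerate}
\item the number $|V_j|$ and, for each rank, whether the cell of this rank is first in its
segment, last in its segment, and adjacent to the next cell of $V_j$;
\item the record of the scan of $\bfy_j$, and the rank of the cell of each special step;
\item for each $\bfy_j$-free event, the distance of its position from the start of its cell.
\end{enumerate}
The ranks in the second item are nondecreasing, so they can be chosen in at most $C^t$ ways.
The third item has at most $(2\Lambda)^t$ values. Hence
\begin{equation}\label{eq:signatures}
\text{the number of signatures is at most } C^t(qt)^{2t}.
\end{equation}

Two subsets of an ordered set are \emph{compatible} if each of their common elements has the
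same rank in both. The proof of the next lemma is given in the Appendix.

\begin{lemma}\label{lem:rank}
Every list of at least $(C\log(2s))^s$ subsets of size $s\ge1$ of an ordered set has two
compatible members. The list may contain repetitions.
\end{lemma}

\begin{lemma}\label{lem:exchange}
If $i,j\in J$ are distinct and have the same signature, then $V_i$ and $V_j$ are not
compatible.
\end{lemma}
\begin{proof}
Assume that they are compatible. We will show that
$d_L(\bfx_i,\bfy_i)\le d_L(\bfx_i,\bfy_j)$, which contradicts the definition of a $t$-system.

A \emph{block} of $V_i$ is a maximal set of consecutive cells in $V_i$, and a \emph{zone} of
$U_i$ is a maximal set of consecutive segments in $U_i$. The blocks and zones of $j$ are
defined likewise. The first item of the signature specifies the ranks that form each block and
each zone, so those of $i$ correspond to those of $j$. A cell of $V_i\cap V_j$ has the same
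rank in both sets, and this equality spreads to adjacent cells. Hence two corresponding blocks
are either equal, or disjoint from $V_j$ and from $V_i$, respectively. We call them
\emph{common} in the first case and \emph{private} in the second. A segment of $U_i\cap U_j$
has its first and last cells in $V_i\cap V_j$. It follows in the same way that two
corresponding zones are either equal (common), or disjoint from $U_j$ and from $U_i$,
respectively (private).

Let $B\subseteq V_i$ and $B'\subseteq V_j$ be corresponding private blocks in a common zone.
The first and last cells of the segments in this zone belong to common blocks. By the order of
the ranks, $B$ and $B'$ lie in the same segment and between the same two consecutive common
blocks. We call the part of $\bfw$ between these common blocks their \emph{stretch}. It
consists of full cells, so it is a power of the root $\pi$, and $B'$ is a translate of $B$ by a
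multiple of $|\pi|$. The stretch extends at least one cell beyond $B$ and $B'$ on each side. It
contains no edit of $\bfz$, since the cells of these edits lie in $V_i\cap V_j$.

\medskip\noindent
\textbf{Step 1 -} \emph{In corresponding blocks of a common zone, $\bfy_i$ and $\bfy_j$ have
the same edits at the same distances from the start of the block.}

Every event lies within one block, and the two scans have the same record. It therefore
suffices to prove, by induction from left to right, that corresponding events start at the same
distance from the start of their blocks. For free events this is part of the signature. For any
other event apply the last part of Lemma~\ref{lem:scan}, with $\bfw$ in the second row. The
event starts at the first position of its block that is at least $p_0$ and violates
$z_{p+\alpha}=w_p=z_{p+\beta}$. The numbers $\alpha,\beta$ are the same in the two scans. If
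the previous event is in the same block, then by induction $p_0$ is at the same distance from
the start of the block in both scans. Otherwise $p_0$ imposes no restriction in either scan.
This settles the case of a common block. For private blocks, $\bfz$ contains an unedited copy
of the stretch, shifted by at most $r$. Since $|\alpha|,|\beta|\le3r$ and $\Lambda\ge4r$, the
three symbols compared at a position of $B$ equal those compared at the corresponding position
of $B'$. The claim follows.

\medskip
Let $\bfy_i^\circ$ and $\bfy_j^\circ$ be the words obtained by omitting from the scripts of
$\bfy_i$ and $\bfy_j$ all the edits in private zones. By the signature, the number $e^*$ of
omitted edits is the same for both. In particular, $d_L(\bfy_i^\circ,\bfy_i)\le e^*$.

\medskip\noindent
\textbf{Step 2 -} \emph{$d_L(\bfx_i,\bfy_j^\circ)\le d_L(\bfx_i,\bfy_j)-e^*$.}

Take an optimal alignment of $\bfx_i$ with $\bfy_j$. Consider a gap that contains an edit of
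$\bfy_j$ from a private zone $\Gamma$ of $U_j$. Let $I$ be the set of segments that the gap
meets, and let $e_x$ and $e_y$ be the numbers of edits of $\bfx_i$ and of $\bfy_j$ in the gap.
By Lemma~\ref{lem:gap}, $|I|\le14\max\{e_x,e_y\}$. If $e_x\ge e_y$, then $I\subseteq U_i$,
which is impossible because $I$ meets $\Gamma$. Hence $I\subseteq U_j$, and so
$I\subseteq\Gamma$. Since $\Gamma$ is disjoint from $U_i$, we get $e_x=0$. Between the two
anchors, then, $\bfx_i$ agrees with $\bfw$. The alignment costs at least $e_y$ there, because
the script of $\bfy_j$ is optimal. After these $e_y$ edits are omitted, this part can be
aligned at no cost. Summing over all such gaps proves the claim.

\medskip\noindent
\textbf{Step 3 -} \emph{$d_L(\bfx_i,\bfy_i^\circ)\le d_L(\bfx_i,\bfy_j^\circ)$.}

Take an optimal alignment of $\bfx_i$ with $\bfy_j^\circ$. Its cost is at most $r$. Let $B'$ be
a private block of $V_j$ in a common zone, and let $\bff_{B'}$ be the factor of $\bfy_j^\circ$
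that it becomes. Recall that $V_i$ and $V_j$ contain the neighbors, within the segment, of the
cells that meet $E_i$ and $E_j$, respectively. This has two consequences. First, $B'$ has at
least three cells, and its first and last cells contain no edit of $\bfy_j$. Second, $\bfx_i$
has no edit in $B'$ or in the two cells next to it. Since $\Lambda\ge3r$, all the symbols of
$\bfx_i$ that are matched to symbols of $\bff_{B'}$ lie in the unedited copy of these cells,
which is a power of $\pi$.

The first cell of $B'$ consists of at least $r+1$ copies of $\pi$. One of them is therefore
matched completely to consecutive symbols of $\bfx_i$, and the same holds in the last cell. The
factor of $\bfx_i$ from the first of these two occurrences of $\pi$ to the second, inclusive,
is a power of $\pi$. Substitute it for the corresponding part of $\bff_{B'}$. This turns
$\bff_{B'}$ into a power $\pi^{k(B')}$. Let $\bfv$ be the word obtained from $\bfy_j^\circ$ by
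doing so for all these blocks. Splitting the cost of the alignment between the substituted
parts and the rest gives
\begin{equation}\label{eq:mid}
d_L(\bfx_i,\bfv)+\sum_{B'}d_L\bigl(\bff_{B'},\pi^{k(B')}\bigr)\le d_L(\bfx_i,\bfy_j^\circ),
\end{equation}
where $\pi$ denotes the root of the segment of $B'$.

By Step 1, the corresponding block $B$ becomes the same factor $\bff_{B'}$ in $\bfy_i^\circ$,
and the two words have the same edits in the common blocks. Replace each of these factors of
$\bfy_i^\circ$ by $\pi^{k(B')}$. Every stretch then becomes a power of its root, with the same
exponent as in $\bfv$. The result is therefore $\bfv$ itself. Hence $d_L(\bfv,\bfy_i^\circ)$ is
at most the sum in~\eqref{eq:mid}, and the claim follows from the triangle inequality.

\medskip
By Steps 2 and 3,
$d_L(\bfx_i,\bfy_i)\le d_L(\bfx_i,\bfy_i^\circ)+e^*\le d_L(\bfx_i,\bfy_j)$.
\end{proof}

\begin{theorem}\label{th:long}
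For all $n,t\ge1$ and $q\ge2$,
\[
h_q(n,t)\le(qt)^{2t}\,(\log 4t)^{Ct}.
\]
\end{theorem}
\begin{proof}
Since $|V_j|\le Ct$, Lemmas~\ref{lem:rank} and~\ref{lem:exchange} show that at most
$(\log4t)^{Ct}$ indices of $J$ have any given signature. The theorem follows
from~\eqref{eq:signatures} and Lemmas~\ref{lem:system} and~\ref{lem:half}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $q$ be fixed and $t\to\infty$.
\begin{enumerate}
\item If $8t\log t\le n\le t^{2+o(1)}$, then $h_q(n,t)=(n/t)^{(1+o(1))t}$.
\item Uniformly for $n\ge t^2$, we have $t^{(1-o(1))t}\le h_q(n,t)\le t^{(2+o(1))t}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $n/t\to\infty$ and $\min\{t,n/t\}=(n/t)^{1-o(1)}$, so
Theorems~\ref{th:lower} and~\ref{th:short} apply. In the second case use
Theorems~\ref{th:lower} and~\ref{th:long}.
\end{proof}

\section{The Typical Size of a Maximal Anticode}\label{sec:anticodes}

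Let $M_q(n,t)$ be the number of maximal anticodes of diameter $t$ in $\Z_q^n$. The first lemma
follows the set-pair method for counting maximal intersecting families~\cite{BDDLS15,NP15}.

\begin{lemma}\label{lem:determine}
Every maximal anticode of diameter $t$ in $\Z_q^n$ is determined by at most $h_q(n,t)$ of its
codewords. Consequently, $M_q(n,t)\le q^{2n\,h_q(n,t)}$.
\end{lemma}
\begin{proof}
If $\cA$ is maximal, then $\cA=\bigcap_{\bfx\in\cA}\cL_t(\bfx)$. Hence
$\cA=\bigcap_{\bfx\in S}\cL_t(\bfx)$ for some $S\subseteq\cA$ with $|S|\le h_q(n,t)$. Every
anticode that contains $S$ lies in this intersection, so $S$ determines $\cA$. The number of
subsets of $\Z_q^n$ of size at most $k$ is at most $(q^n+1)^k\le q^{2nk}$.
\end{proof}

\begin{lemma}\label{lem:many}
If $\Z_q^n$ contains a $(t+1)$-antipodal set of size $2m$, then $M_q(n,t)\ge2^m$. Moreover, at
most a fraction $2^{-m/2}$ of the maximal anticodes of diameter $t$ are determined by
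$m/(4n\log q)$ or fewer codewords.
\end{lemma}
\begin{proof}
Choose one word from each of the $m$ pairs $\{\bfx,\overline{\bfx}\}$. Each choice is an
anticode of diameter $t$, and it extends to a maximal one. No anticode contains both words of a
pair, so different choices have different extensions. On the other hand, there are at most
$2^{m/2}$ sets of at most $m/(4n\log q)$ words, and each determines at most one maximal
anticode.
\end{proof}

\begin{theorem}\label{th:typical}
Let $q$ be fixed, $t\to\infty$, and $8t\log t\le n\le t^{2+o(1)}$. Then
\[
\log\log M_q(n,t)=(1+o(1))\,t\log(n/t).
\]
Every anticode of diameter $t$ in $\Z_q^n$ has at most $(n/t)^{(1+o(1))t}$ codewords. All but a
fraction $o(1)$ of the maximal ones have at least $(n/t)^{(1-o(1))t}$ codewords, and are not
determined by any smaller number of codewords.
\end{theorem}
\begin{proof}
Theorem~\ref{th:lower} provides an antipodal set with $m\ge(n/t)^{(1-o(1))t}$. In this range
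$\log n=o(t)$, so the factors $2n\log q$ and $4n\log q$ in Lemmas~\ref{lem:determine}
and~\ref{lem:many} are absorbed in the error term. The estimate for $M_q(n,t)$ follows from
these lemmas and Theorem~\ref{th:short}, which also bounds the size of an anticode. The last
statement follows from Lemma~\ref{lem:many}, since a maximal anticode is determined by the set
of all its codewords.
\end{proof}

\section{Conclusion}

We studied how many FLL balls are needed to describe an intersection of balls, and how many
codewords are needed to determine a maximal anticode. For a fixed alphabet and
$8t\log t\le n\le t^{2+o(1)}$, the answer to both questions is $(n/t)^{(1+o(1))t}$, so no
general bound can be substantially smaller than the size of the largest anticode. For longer
words, $t^{(2+o(1))t}$ balls always suffice and $t^{(1-o(1))t}$ may be needed. Closing this gap
is left open. So is the range $n<8t\log t$, where our separators are too long. Our upper bounds
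also apply to the ordinary Helly number, which concerns only empty intersections, but we do not
claim the lower bound for that number.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:rank}}

As in the sunflower bounds of~\cite{ALWZ21}, we pass to a sublist that is spread outside a
common part. Here the ranks of the common part must be fixed as well, and we pay for them with
the Catalan numbers $\Cat(g)\le4^g$.

Let $K=C_0\log(2s)$, where we may assume that $C_0\ge1$, and let $\cF$ be a list with at least
$2(4K)^s$ members. A \emph{pattern} $P$ is a set of elements together with an increasing
assignment of ranks from $[s]$ to them. Let $\cF(P)$ be the list of the members that contain
these elements with these ranks. The assigned ranks cut the remaining ones into $|P|+1$
intervals, possibly empty, of sizes $g_0,\ldots,g_{|P|}$. Define
\[
W(P)=K^{s-|P|}\prod_{u=0}^{|P|}\Cat(g_u).
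\]
Suppose that a new element is added to $P$. Its place in the order determines the interval from
which its rank must be taken. Since $\sum_{a=0}^{g-1}\Cat(a)\Cat(g-1-a)=\Cat(g)$ for $g\ge1$,
the weights of the resulting patterns add up to at most $W(P)/K$. By induction, the weights of
all the extensions of $P$ by a given set $T$ of new elements add up to at most $K^{-|T|}W(P)$.

Choose $P$ for which $\lambda=|\cF(P)|/W(P)$ is largest. The empty pattern shows that
$\lambda\ge2$. If $|P|=s$, then $\cF(P)$ contains two equal sets, and they are compatible.
Otherwise, let $T$ be a set of elements outside $P$. Splitting according to the ranks of $T$
shows that the number of members of $\cF(P)$ that contain $T$ is at most
\[
\lambda K^{-|T|}W(P)=K^{-|T|}\,|\cF(P)|.
\]
Remove the elements of $P$ from each member of $\cF(P)$. The remaining sets are nonempty and
satisfy the condition of Lemma~\ref{lem:spread}. With positive probability, a random subset and
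its complement both contain one of them. Hence two members of $\cF(P)$ have only the elements
of $P$ in common, and these two members are compatible. \qed

\end{document}
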